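# A Geometric Proof of Degeneracy in Model Selection for Gaussian SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasmachers showed that the radius margin quotient of a support vector machine with radial Gaussian kernel has a local minimum at kernel width zero exactly when the two closest training examples carry different labels. We give a short proof of this theorem from the definitions of radius and margin. Each quantity is enclosed between two elementary bounds, one given by the kernel matrix and one by its inverse, and for narrow kernels these bounds agree to first order. The proof needs no duality, no convergence of optimal solutions, and no formula for the derivative of an optimal value.

## 1 Introduction

Let $x_1,\dots,x_\ell\in\mathbb R^n$ be training inputs with labels $y_i\in\{-1,+1\}$. A support vector machine (SVM) maps the inputs into the feature space of a kernel and separates the classes there by a hyperplane. For the radial Gaussian kernel, model selection includes choosing the width $\sigma$, and a common objective is the radius margin quotient [1]. Glasmachers [2] proved that the labels of a single pair of examples decide whether this objective has a local optimum at the boundary $\sigma\to0$.

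The only earlier proof known to us is the original one. It expresses radius and margin through two dual quadratic programs and solves both for the limiting kernel matrix. It then uses the convergence of the optimizers to these solutions, the formula from [1] for the derivatives of the optimal values, and an estimate for the derivative of the kernel matrix. We replace all these steps by four inequalities (Lemma 1). Two follow by averaging, and two by writing down one enclosing ball and one separating hyperplane, neither of which has to be optimal.

The ingredients have precedents. The dominance of the closest pair in the kernel matrix is the basic observation of [2], and we rederive it in one line. The averaging bounds belong to the comparison of the radius margin quotient with class separability, see Wang [3]. Our hyperplane is normal to a data piling direction in the sense of Ahn and Marron [4]. Carmichael and Marron [5] relate such directions, and the difference of the class means, to the SVM. Narrow kernels are also studied in [6, 7], and Pinsky [8] expands the SVM coefficients about the identity kernel matrix. Pairing an arithmetic with a harmonic bound is familiar from the Voigt and Reuss bounds for composite materials. Our contribution is the observation that such bounds are sharp enough to give both directions of the theorem.

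## 2 The Two Objectives

Fix $C>0$. As in [2], the 2-norm SVM is treated as the hard margin machine for the kernel

$$k_\sigma(x,z)=\exp\left(-\frac{\|x-z\|^2}{2\sigma^2}\right)+\frac{\delta_{x,z}}{C}\ ,$$

with kernel matrix $K_{ij}=k_\sigma(x_i,x_j)$. Let $R$ be the least radius of a ball containing the feature vectors of all examples. Let $\gamma$ be the largest margin of an affine hyperplane separating the classes, where the margin is the distance from the hyperplane to the nearest feature vector. The radius margin quotient and the kernel polarization [9] are

$$Q=R^2/\gamma^2\qquad\text{and}\qquad P=y^TKy\ .$$

The first is to be minimized and the second maximized. An objective has a *local minimum at the boundary* if its values for all sufficiently small $\sigma>0$ are at least its limit for $\sigma\to0$. Local maxima and strict extrema are defined correspondingly.

Scaling all feature vectors by a common factor does not change $Q$. From now on $R$ and $\gamma$ therefore refer to the normalized feature vectors $\phi_1,\dots,\phi_\ell$. These are unit vectors with Gram matrix $G=K/(1+1/C)$.

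## 3 Properties of the Kernel Matrix

We work under the standing assumptions of [2]: the inputs are distinct, and the smallest of the distances $d_{ij}=\|x_i-x_j\|$, $i<j$, is attained by a single pair $(p,q)$.

Put $t=G_{pq}$, which is positive and tends to zero with $\sigma$. Every other pair $i<j$ satisfies $G_{ij}/t=\exp\big(-(d_{ij}^2-d_{pq}^2)/(2\sigma^2)\big)\to0$. Hence $G$ is invertible for small $\sigma$, and

$$G=I+tJ+o(t)\ ,\qquad G^{-1}=I-tJ+o(t)\ ,\tag{1}$$

where $J$ has ones in positions $(p,q)$ and $(q,p)$ and zeros elsewhere.

Let $\ell_+,\ell_->0$ be the class sizes, and define $e,u\in\mathbb R^\ell$ by

$$e_i=\frac1\ell\ ,\qquad u_i=\begin{cases}\phantom{-}1/\ell_+&\text{if }y_i=+1\ ,\\-1/\ell_-&\text{if }y_i=-1\ .\end{cases}$$

Then $\|e\|^2=1/\ell$ and $\|u\|^2=1/\ell_++1/\ell_-=\ell/(\ell_+\ell_-)$.

**Lemma 1.** *For any unit vectors $\phi_1,\dots,\phi_\ell$ with invertible Gram matrix $G$,*

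$$\frac{\|e\|^4}{e^TG^{-1}e}\le 1-R^2\le e^TGe\qquad\textit{and}\qquad\frac{\|u\|^4}{u^TG^{-1}u}\le4\gamma^2\le u^TGu\ .$$

*Proof.* For the upper bounds, let $m=\sum_ie_i\phi_i$ be the mean and $c$ the center of the smallest ball. Then

$$R^2\ge\frac1\ell\sum_i\|\phi_i-c\|^2=1-\|m\|^2+\|c-m\|^2\ge1-e^TGe\ .$$

The two classes, and hence their means, lie in two half-spaces at distance $2\gamma$. The difference of the class means is $\sum_iu_i\phi_i$, so $4\gamma^2\le u^TGu$.

For the lower bounds, let $v\in\{e,u\}$. The vector $\sum_j(G^{-1}v)_j\phi_j$ has inner product $v_i$ with $\phi_i$ and squared length $v^TG^{-1}v$. Normalizing it gives a unit vector $w$ with

$$\langle w,\phi_i\rangle=v_i\big/\sqrt{v^TG^{-1}v}\qquad\text{for all }i\ .$$

For $v=e$ these numbers all equal $h=\|e\|^2/\sqrt{e^TG^{-1}e}$. Thus $\|\phi_i-hw\|^2=1-h^2$ for all $i$, and $R^2\le1-h^2$. For $v=u$ they are constant on each class, so the classes lie on two parallel hyperplanes at distance $\|u\|^2/\sqrt{u^TG^{-1}u}$. The hyperplane midway between them shows that $2\gamma$ is at least this distance. □

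## 4 Proofs of the Degeneracy Theorems

**Theorem 2** (Glasmachers [2]). *Let $\ell_+>0$, $\ell_->0$ and $\ell>2$. Then $R^2/\gamma^2$ has a local minimum at the boundary $\sigma\to0$ if and only if $y_p\ne y_q$. More precisely, the boundary is a strict local minimum for $y_p\ne y_q$ and a strict local maximum for $y_p=y_q$.*

*Proof.* For fixed $v\neq0$, equation (1) gives $v^TG^{\pm1}v=\|v\|^2\pm2tv_pv_q+o(t)$. Hence $v^TGv$ and $\|v\|^4/(v^TG^{-1}v)$ both equal $\|v\|^2+2tv_pv_q+o(t)$, and Lemma 1 yields

$$R^2=\frac{\ell-1}{\ell}-\frac{2t}{\ell^2}+o(t)\ ,\qquad4\gamma^2=\frac{\ell}{\ell_+\ell_-}+2tu_pu_q+o(t)\ .$$

Dividing, we see that $Q$ tends to $Q_0=4(\ell-1)\ell_+\ell_-/\ell^2$ and that

$$\frac{Q}{Q_0}=1-\frac{2s}{\ell}\,t+o(t)\ ,\qquad\text{where}\quad s=\frac1{\ell-1}+\ell_+\ell_-u_pu_q\ .\tag{2}$$

If $y_p=y_q$, then $u_pu_q>0$, so $s>0$ and $Q<Q_0$ for small $\sigma$. If $y_p\ne y_q$, then $s=\frac1{\ell-1}-1$, which is negative because $\ell>2$, so $Q>Q_0$ for small $\sigma$. □

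The companion result on polarization follows from the same expansion of $G$.

**Theorem 3** (Glasmachers [2]). *The boundary $\sigma\to0$ is a local maximum of $P$ if and only if $y_p\ne y_q$.*

*Proof.* By (1), $P=(1+1/C)\big(\ell+2ty_py_q+o(t)\big)$. □

Both theorems are now proved. The argument in [2] passes through the sign of $dQ/d\sigma$, which our proof does not need. Since this sign is of separate interest for gradient descent, we show how to recover it from (2). The additional fact required is that all examples are support vectors when $G$ is near $I$; compare [2, 5, 10].

**Proposition 4.** *Under the hypotheses of Theorem 2, for all sufficiently small $\sigma>0$ the derivative $dQ/d\sigma$ exists and has the sign of $-y_py_q$.*

*Proof.* Regard $Q$ as a function of the entries $G_{ij}$, $i<j$, of a Gram matrix with unit diagonal. With $\mathbf 1$ the all-ones vector, put

$$r=G^{-1}\mathbf 1\ ,\qquad\rho=r^T\mathbf 1\ ,\qquad b=r^Ty/\rho\ ,\qquad z=G^{-1}(y-b\mathbf 1)\ ,$$

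so that $\sum_iz_i=0$. At $G=I$ we have $r_i=1$ and $y_iz_i=1-y_i(\ell_+-\ell_-)/\ell>0$. Thus all $r_i$ and $y_iz_i$ are positive near $I$.

The point $c=\sum_i(r_i/\rho)\phi_i$ satisfies $\langle c,\phi_i\rangle=\|c\|^2=1/\rho$, so it has squared distance $1-1/\rho$ from every $\phi_i$. Any center $\tilde c$ satisfies $\sum_i(r_i/\rho)\|\phi_i-\tilde c\|^2=1-1/\rho+\|c-\tilde c\|^2$. Hence $R^2=1-1/\rho$.

The vector $w=\sum_iz_i\phi_i$ satisfies $\langle w,\phi_i\rangle+b=y_i$ and $\|w\|^2=z^Ty$. In particular $\gamma\ge1/\|w\|$. Conversely, the optimal hyperplane, with unit normal $w_*$, satisfies $y_i(\langle w_*,\phi_i\rangle+b_*)\ge\gamma$. Summing with weights $y_iz_i$ gives $\|w\|\ge\langle w_*,w\rangle\ge\gamma\|w\|^2$. Hence $1/\gamma^2=z^Ty$.

So $Q$ is a rational, continuously differentiable function near $I$. The computation of (2), applied to $G=I+tJ$, shows that $\partial Q/\partial G_{pq}=-2sQ_0/\ell$ at $I$. For the Gaussian kernel, $dG_{ij}/d\sigma=G_{ij}d_{ij}^2/\sigma^3$. Thus $t'=dt/d\sigma$ is positive, and the derivatives for all other pairs are $o(t')$. The chain rule gives $dQ/d\sigma=\big(-2sQ_0/\ell+o(1)\big)\,t'$, and $s$ has the sign of $y_py_q$. □

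## 5 Conclusion

The boundary behavior of the radius margin quotient can be read off from bounds that involve no optimization. The proof also explains the role of the labels. As the kernel widens, the two closest examples approach each other in feature space, and to first order $R^2$ loses the fraction $2t/(\ell(\ell-1))$ of its value. If their labels agree, the margin grows and the quotient falls. If their labels differ, $\gamma^2$ loses the fraction $2t/\ell$, which is $\ell-1$ times as much, and the quotient rises. The two effects cancel only in the excluded case $\ell=2$, where $R=\gamma$ for every $\sigma$.
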